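# On the Existence of Globally Convergent Methods for Semi-Infinite Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when semi-infinite linear programs can be solved by a method whose entire sequence of iterates converges. The methods considered access the constraints through an exact oracle for a most violated constraint and may use unlimited memory and randomization. No such method converges to an optimal solution, with probability bounded away from zero, on all problems with four variables, smooth data and a polygonal feasible region. We then give three exact criteria. A class of feasible problems defined by a family of error bounds admits a convergent method if and only if one error bound dominates the family, and then Hu's projection method with suitable step sizes suffices. The feasible problems with data in a strongly log-convex Denjoy–Carleman class admit one if and only if the class is quasianalytic. The solvable problems with compact index set, continuous data and unit constraint normals admit one if and only if there are at most three variables.

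**Key words:** Semi-infinite linear programming, global convergence, error bounds, oracle lower bounds, quasianalytic classes.

## 1. Introduction

We consider the problem

$$\begin{array}{lll}\text{(SIP)}&\text{maximize}&c^Tx\\ &\text{subject to}&a(u)^Tx-b(u)\le 0\quad\text{for all }u\in U,\end{array}$$

where $x\in R^n$, $c$ is a unit vector, the functions $a:U\to R^n$ and $b:U\to R$ are bounded, and $a$ never vanishes.

Under compactness assumptions, discretization and exchange methods produce iterates whose accumulation points are optimal (see Hettich and Kortanek (1993)). Hu (1996) obtained a stronger conclusion from a very simple iteration, which moves along $c$ and then projects on one violated constraint. The entire sequence converges to an optimal solution whenever one exists, and the upper limit of the objective values is always the optimal value. The proof assumes a global linear error bound. Later results of this kind for projection and penalty methods also restrict how slowly the constraint violation may grow (see, e.g., Cabot (2005), Attouch and Czarnecki (2010), and Nedić (2011)). One may ask whether a better method could dispense with all such hypotheses.

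In this paper we show that no method based on a most violated constraint oracle can do so. This holds even if the subproblems are solved exactly, all past information is kept, and success is required only with a fixed positive probability (Theorem 2). Within this oracle model, we determine what is possible in three directions:

- The feasible problems satisfying an error bound from a given family can be solved by one method if and only if the family is dominated by a single bound. In that case Hu's iteration solves them all with one sequence of step sizes (Theorem 3).
- The feasible problems with data in a strongly log-convex Denjoy–Carleman class on a cube can be solved by one method if and only if the class is quasianalytic. In that case the step sizes $1/k$ work (Theorem 4).
- The solvable problems with compact index set, continuous data and unit normals can be solved by one method if and only if $n\le3$ (Theorem 5).

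Earlier negative results are of a different nature. Bolte and Pauwels (2022) make particular convex optimization methods diverge. The lower bounds of Zhang *et al.* (2024) for simple bilevel problems concern zero-respecting methods, and the hard problem depends on the number of iterations. Those of Bastounis *et al.* (2021) rest on inexact input data. Here the information is exact, and one problem in four variables defeats the whole infinite run.

The idea of changing a problem each time a method has committed itself comes from learning in the limit (Gold 1967). Randomized learners were studied by Pitt (1989), and dominating functions play a related role in Adleman and Blum (1991). On the positive side, the idea of matching the parameters to the growth of the violation is that of Cabot and of Attouch and Czarnecki.

## 2. Preliminaries

Let $S$, $v^*$ and $S^*$ be the feasible region, the optimal value and the optimal set of (SIP). Norms are Euclidean, and $P_C$ is the projection on a closed convex set $C$. For a feasible problem, put

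$$d(x)=\|x-P_S(x)\|,\qquad r(x)=\sup\{(a(u)^Tx-b(u))^+:u\in U\}.$$

Hu's Condition A requires $d(x)\le\tau r(x)$ for all $x$. We use a scale of weaker conditions. A *modulus* is a nondecreasing real function $m$ on the positive integers with $m(N)\ge N^4$. The lower bound is a normalization.

CONDITION A($m$). For all sufficiently large $N$, if $\|x\|\le N$ and $r(x)\le1/m(N)$, then $d(x)<1/N$.

Equivalently, $\rho(N)>1/m(N)$ for all large $N$, where

$$\rho(N)=\inf\{r(x):\|x\|\le N,\ d(x)\ge1/N\}. \tag{1}$$

By compactness $\rho(N)>0$. Hence every feasible problem satisfies Condition A($m$) for some $m$. Hu's condition implies it with $m(N)=N^4$.

A family $\mathcal F$ of moduli is *dominated* if there is a modulus $m^*$ such that each $m\in\mathcal F$ satisfies $m(N)\le m^*(N)$ for all large $N$. By a diagonal argument, any countably many real functions on the positive integers are eventually bounded by one modulus. The family of all moduli is not dominated.

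Next we specify the methods to which the negative results apply. Let $U$ be compact and $a,b$ continuous. At iteration $k$ a *method* submits a point $x\in R^n$ and an index $u\in U$. The oracle returns an exact maximizer $\hat u$ of $a(\cdot)^Tx-b(\cdot)$, together with the values of $a$ and $b$ at $\hat u$ and at $u$. For smooth data it also returns all derivatives at these two indices. The method then outputs an iterate $x^k$, which need not be a submitted point.

The queries and iterates may be arbitrary Borel functions of the answers received and of a random seed, and $c$ and $U$ are known. Allowing several queries per iteration adds nothing, since an iterate can be repeated. When $U=[0,1]$ we let the oracle return the smallest maximizer. Our positive results hold for any choice.

Finally, let $1=M_0\le M_1\le\cdots$ be *strongly log-convex*, which means that $M_k/k!$ is log-convex. The *Denjoy–Carleman class* $C_M$ on a cube consists of the functions that are smooth on a neighborhood of the cube and satisfy $|\partial^\alpha f|\le C^{|\alpha|+1}M_{|\alpha|}$ there, for some $C$ and all $\alpha$. It is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$. For example, the analytic class $M_k=k!$ is quasianalytic, and the Gevrey classes $M_k=(k!)^\gamma$, $\gamma>1$, are not.

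## 3. The Projection Method

Fix a modulus $m$. Let $N_k$ be the largest $N$ with $m(N)^3\le k$, or $1$ if there is none. Then $N_k$ is nondecreasing and tends to infinity. We choose $\lambda_k>0$ and $\epsilon_k>0$ as follows.

CONDITION B($m$).

(B1) $\sum_k\lambda_k=\infty$;

(B2) $\lambda_k+\epsilon_k=o(k^{-3/4})$;

(B3) $\sum_k\lambda_k/N_k<\infty$.

Such sequences always exist. Choose integers $k_j$ with $N_{k_j}\ge2^j$ and $k_{j+1}\ge2k_j$, and put $\lambda_k=\epsilon_k=1/k_{j+1}$ for $k_j\le k<k_{j+1}$. The steps in each such block have a sum between $1/2$ and $1$, and $\lambda_k\le1/k$. If $m$ is a power of $N$, then $\lambda_k=1/k$ and $\epsilon_k=1/k^2$ will do.

THE PROJECTION METHOD.

Step 0. Choose any $x^1\in R^n$ and set $k:=1$.

Step 1. Put $w^k:=x^k+\lambda_kc$. Find $u^k\in U$ that maximizes $a(u)^Tw^k-b(u)$ to within $\epsilon_k$.

Step 2. Let $x^{k+1}$ be the projection of $w^k$ on the half-space $a(u^k)^Tx\le b(u^k)$. Increase $k$ by one and return to Step 1. □

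This is the iteration of Hu (1996). The original has an additional step that can only decrease $\epsilon_k$, so the proofs below cover it too. Let $\Gamma=\sup_u\|a(u)\|$. The next fact is immediate from the properties of a projection.

FACT 1. The length $e_k=\|x^{k+1}-w^k\|$ satisfies $e_k\ge(r(w^k)-\epsilon_k)/\Gamma$. For all $z\in S$,

$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-e_k^2.$$

In particular, $d(x^{k+1})^2\le d(w^k)^2-e_k^2$.

LEMMA 1. *Under Conditions A($m$) and B($m$), $d(x^k)\le1/N_k$ for all large $k$.*

*Proof.* By (B3) and Kronecker's lemma, $\sum_{i\le k}\lambda_i=o(N_k)$. Fix $z\in S$. By Fact 1, both $\|x^i-z\|$ and $\|w^i-z\|$ are at most $\|x^1-z\|+\sum_{j\le i}\lambda_j$.

Let $k$ be large, $N=N_k$ and $\mu=m(N)$, so that $N^4\le\mu\le k^{1/3}$. For $k/2\le i<k$, the numbers $\|w^i\|$, $d(w^i)$ and $d(x^i)$ are at most $N$. Hence

$$d(w^i)^2\le d(x^i)^2+2N\lambda_i.$$

By (B2), $N\lambda_i=o(\mu^{-2})$ and $\epsilon_i=o(\mu^{-1})$, uniformly in this range of $i$.

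If $d(w^i)<1/N$, then $d(x^{i+1})<1/N$. Otherwise Condition A($m$) gives $r(w^i)>1/\mu$, so $e_i\ge1/(2\Gamma\mu)$ and

$$d(x^{i+1})^2\le d(x^i)^2-\frac1{8\Gamma^2\mu^2}. \tag{2}$$

Inequality (2) cannot hold for every $i$ in the range, because $k/\mu^2\ge k^{1/3}$ while $N^2\le k^{1/6}$. Thus the first alternative occurs at least once. From then on, both alternatives preserve the bound $d(x^i)<1/N$. □

We say that a problem is *solved completely* if $d(x^k)\to0$, $c^Tx^k\to v^*$ (which may be $+\infty$), and $x^k$ converges to an optimal solution whenever $S^*\ne\emptyset$.

THEOREM 1. *If the parameters satisfy Condition B($m$), then the projection method solves completely every feasible problem that satisfies Condition A($m$).*

*Proof.* We compare the iterates with exact projections, as in the almost-orbit technique of Alvarez and Peypouquet (2010). Fix $j$, and define

$$z^j=P_S(x^j),\qquad z^{k+1}=P_S(z^k+\lambda_kc)\quad(k\ge j).$$

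This is the proximal point method for minimizing $-c^Tx$ on $S$. Since $\sum\lambda_k=\infty$, we have $c^Tz^k\to v^*$, and $z^k$ converges to an optimal solution if one exists (Güler 1991).

Put $f=w^k-x^{k+1}$, $q=z^k+\lambda_kc-z^{k+1}$ and $\Delta=x^{k+1}-z^{k+1}$. The half-space in Step 2 contains $z^{k+1}$, so $f^T\Delta\ge0$. The vector $q$ is normal to $S$ at $z^{k+1}$, and $\|q\|\le\lambda_k$ because $z^k\in S$. Therefore

$$q^T\Delta\le q^T(x^{k+1}-P_S(x^{k+1}))\le\lambda_kd(x^{k+1}).$$

As $x^k-z^k=\Delta+f-q$, we obtain

$$\|x^{k+1}-z^{k+1}\|^2\le\|x^k-z^k\|^2+2\lambda_kd(x^{k+1}).$$

Adding these inequalities and using Lemma 1, for large $j$ we have

$$\sup_{k\ge j}\|x^k-z^k\|^2\le N_j^{-2}+2\sum_{k\ge j}\lambda_k/N_k.$$

The right side tends to zero as $j\to\infty$. Hence $c^Tx^k\to v^*$. If $S^*\neq\emptyset$, it also follows that $\{x^k\}$ is a Cauchy sequence, and its limit is feasible and optimal. □

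## 4. Problems That Defeat a Given Method

The step sizes in Theorem 1 depend on $m$. We now show that no method can avoid such a dependence.

In this section $n=4$, $U=[0,1]$, $x=(y,t,s)$ with $y\in R^2$, and $c^Tx=y_2$. The feasible region will lie in a plane $t=\theta$, $s=0$ that the method never queries. The constraints that determine its shape will be almost parallel to $s\le0$, so that the oracle reveals them late.

Fix a class $C_M$ that is not quasianalytic. For smooth functions on $R$, put $|f|_M=\sum_k\sup|f^{(k)}|/M_k$. Strong log-convexity gives $\binom kjM_jM_{k-j}\le M_k$. Thus the functions of finite norm form a Banach algebra, and their restrictions to $[0,1]$ belong to $C_M$.

For $i\ge0$ let $J_i=[2^{-i-1},2^{-i}]$. Choose $\chi_i\ge0$ with support in the interior of $J_i$, maximum $1$, and $|\chi_i|_M<\infty$. Such functions exist by Theorem 1.3.5 of Hörmander (1990). It states that for each positive nonincreasing sequence $h_j$ with finite sum $h$, there is a nonzero smooth $\chi\ge0$ supported in $[0,h]$ with $|\chi^{(k)}|\le2^k/(h_0\cdots h_k)$. It suffices to take $h_0$ small and $h_j=\min\{h_0,4M_{j-1}/M_j\}$.

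Let $\omega_0=\pi$, and fix $\omega_1>\omega_2>\cdots>0$ with $\omega_i|\chi_i|_M\le2^{-i}$ for $i\ge1$.

A *cut* is an inequality $\alpha^Ty\le\beta$ with rational data, $\alpha\ne0$ and $|\beta|\le2\|\alpha\|$. A *label* is a cut or one of the symbols $(N,+)$, $(N,-)$, where $N$ is a positive integer. Given $\theta\in[0,1]$, these three kinds of label stand for the affine functions

$$\frac{\alpha^Ty-\beta}{\|\alpha\|},\qquad t-\frac{\lceil N\theta\rceil}N,\qquad\frac{\lfloor N\theta\rfloor}N-t.$$

A *word* is a finite sequence of labels, and a *schedule* is an infinite one. There are countably many words. A schedule is *complete* if it contains both $(N,+)$ and $(N,-)$ for infinitely many $N$.

For a schedule $\xi$, let $\ell_1,\ell_2,\dots$ be the functions of its labels, and let $\ell_0=t-1$. Define the problem $P(\xi,\theta)$ by $a(u)^Tx-b(u)=g(u,x)$, where $g(0,x)=s$ and

$$g(u,x)=s\cos(\omega_i\chi_i(u))+\ell_i(y,t)\sin(\omega_i\chi_i(u))\qquad(u\in J_i). \tag{3}$$

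Write $G(x)=\max_ug(u,x)$.

FACT 2.

(a) The data of $P(\xi,\theta)$ belong to $C_M$, and $\|a(u)\|=1$. Their derivatives of positive order vanish at $0$ and at the endpoints of each $J_i$.

(b) The feasible region is $\{x:s=0,\ \ell_i(y,t)\le0\text{ for all }i\}$. Moreover, $|s|\le G(x)=r(x)$, and $\ell_i(y,t)\le4r(x)/\omega_i$ for $i\ge1$.

(c) If $u\in J_i$ and $i\ge1$, then $|g(u,x)-s|\le\omega_i(2\|x\|+2)$.

Indeed, each $\ell_i$ has a unit gradient and $|\ell_i(0)|\le2$. The contribution of $J_i$ to a component of $a-(0,0,0,1)$ or to $b$ therefore has norm at most $2(\exp(\omega_i|\chi_i|_M)-1)$. These bounds are summable, which gives (a). The interval $J_0$ supplies the constraints $s\le0$ and $-s\le0$. The rest follows from (3) and $\sin\omega_i\ge\omega_i/2$ for $i\ge1$.

Now fix a method. Let $\Pr_\xi$ refer to its run on $P(\xi,\theta)$, where $\theta$ is uniform on $[0,1]$ and independent of the seed. A word $\sigma$ *secures* an event $H$ with probability $q$ if $\Pr_\xi(H)\ge q$ for every schedule $\xi$ that begins with $\sigma$.

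LEMMA 2. *Let $H$ be the event that $x^k$ lies in a given open set for some $k\ge K$. If $\xi$ is complete and $\eta>0$, then every sufficiently long initial word of $\xi$ secures $H$ with probability $\Pr_\xi(H)-\eta$.*

*Proof.* First we show that, almost surely, no submitted point has $t=\theta$. Fix the seed. On each $J_i$ there are only countably many possibilities for the data as $\theta$ varies. The smallest maximizer of $g(\cdot,x)$ is either $0$ or the smallest maximizer on some $J_i$. So each query has only countably many possible answers. By induction, the method can submit only countably many points, over all values of $\theta$. Almost every $\theta$ differs from all their $t$-coordinates, and Fubini's theorem gives the claim.

Next let $x$ have $t\ne\theta$. By completeness, $\ell_i(y,t)\ge|t-\theta|/2$ for infinitely many $i$. For large such $i$ we have $s\cos\omega_i+\ell_i(y,t)\sin\omega_i>s$. Hence $G(x)>s$, and for large $\nu$

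$$\omega_\nu(2\|x\|+2)<G(x)-s. \tag{4}$$

By Fact 2(c), the maximizers of $g(\cdot,x)$ then lie in $J_0\cup\dots\cup J_\nu$. They are the same, and carry the same data, for all schedules that share the first $\nu$ labels of $\xi$. By Fact 2(a), the answer at a submitted index also depends on finitely many labels only.

Thus almost every run in $H$ is determined, up to the iteration at which $H$ occurs, by a finite number of labels. By (4) this number can be chosen measurably. It exceeds $\nu$ with probability less than $\eta$ when $\nu$ is large. □

We treat two goals at once.

*Case 1.* A run is *successful* if $x^k$ converges to an optimal solution. Put $\varphi(x)=y$. A *floor* is the convex hull $Q$ of finitely many rational points of $(-1,1)^2$, one of which is $0$. Its *targets* are the maximizers of $y_2$ on $Q$. A cut is *admissible* for $Q$ if it holds strictly on $Q$.

*Case 2.* A run is *successful* if $\limsup c^Tx^k=v^*$. Put $\varphi(x)=y_2$. A *floor* $Q$ is the sum of the ray $\{(y_1,0):y_1\ge0\}$ and the convex hull of finitely many rational points of $(-1,\infty)\times(-1,1)$, one of which is $0$. Its *targets* are the numbers in $[\max_Qy_2,1)$. A cut is *admissible* for $Q$ if it holds strictly on $Q$ and $\alpha_1<0$.

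In both cases a word or schedule is admissible if all its cuts are. If $Q\subseteq Q'$, then admissibility for $Q'$ implies admissibility for $Q$.

LEMMA 3. *Let $\sigma$ be admissible for a floor $Q$, let $D$ be an open ball containing a target of $Q$, and let $L\ge1$. There are a floor $Q'\supseteq Q$ and open balls $D_1,\dots,D_L\subseteq D$ with the following properties.*

*(a) The word $\sigma$ is admissible for $Q'$, and each $D_i$ contains a target of $Q'$.*

*(b) In a successful run on a problem with feasible region $Q'\times\{\theta\}\times\{0\}$, the sequence $\varphi(x^k)$ visits $D$ infinitely often, and it visits at most one of the $D_i$ infinitely often.*

*Proof.* In Case 1, let $z\in D$ be a target. Choose two distinct rational points of $D\cap(-1,1)^2$ with the same second coordinate, larger than $z_2$. Take them so close to $z$ that the cuts of $\sigma$ hold strictly at both, and add them to the points generating $Q$. The targets of the new floor $Q'$ form the segment between these two points, which lies in $D$. Let the $D_i$ be balls in $D$ with disjoint closures, centered on this segment.

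In Case 2, choose a rational $v\in D$, less than $1$ and larger than a target in $D$. Since each cut of $\sigma$ has $\alpha_1<0$, these cuts hold strictly at $(R,v)$ for a large integer $R$. Add this point to those generating $Q$. The maximum of $y_2$ on $Q'$ is $v$. Let the $D_i$ be intervals whose closures lie in $D\cap(v,1)$. □

The next lemma allows infinitely many prescribed extensions of a word while keeping an error bound from the given family.

LEMMA 4. *Let $\mathcal F$ be an undominated family of moduli, and let $\sigma$ be admissible for a floor $Q$. For each $j\ge1$, let $R_j$ be a map that extends every admissible word to an admissible word. Then there are $m\in\mathcal F$ and a complete admissible schedule $\xi$ beginning with $\sigma$ such that:*

*(a) for each $j$, some initial word of $\xi$ belongs to the range of $R_j$;*

*(b) for every $\theta$, the problem $P(\xi,\theta)$ has feasible region $Q\times\{\theta\}\times\{0\}$ and satisfies Condition A($m$).*

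*Proof.* Describe $Q$ by finitely many rational supporting inequalities $\alpha^Ty\le\beta$. In Case 2 they have $\alpha_1\le0$. In both cases $0\le\beta\le\sqrt2\|\alpha\|$. Since $y_1>-1$ on $Q$, there is $K_0$ such that for $N\ge K_0$ the inequalities

$$\alpha^Ty\le\beta+N^{-3}(1+y_1) \tag{5}$$

are admissible cuts. Let $T_N$ be the operation that appends these cuts and the labels $(N^3,+)$, $(N^3,-)$ to a word. It appends a fixed number $h$ of labels.

For an admissible word $\sigma'$, $j\ge1$ and $N\ge K_0$, define

$$\gamma_{\sigma',j}(N)=\omega_{\nu+h}^{-2},\qquad\text{where $\nu$ is the length of }R_j(T_N(\sigma')).$$

These countably many functions are eventually bounded by one modulus $\gamma$. As $\mathcal F$ is undominated, some $m\in\mathcal F$ satisfies $m(N)>\gamma(N)$ for infinitely many $N$. Starting from $\sigma_0=\sigma$, we can therefore choose successively $K_j>K_{j-1}$ and $\sigma_j$ with

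$$m(K_j)\ge\gamma_{\sigma_{j-1},j}(K_j),\qquad\sigma_j=R_j(T_{K_j}(\sigma_{j-1})). \tag{6}$$

Let $\xi$ be the union of the words $\sigma_j$. It is complete and admissible, and (a) holds. By (5) and Fact 2(b), the feasible region is $Q\times\{\theta\}\times\{0\}$.

Now let $K_j\le N<K_{j+1}$ with $j\ge1$, and suppose that $\|x\|\le N$ and $r(x)\le1/m(N)$. By (6), the positions $i$ filled by $T_{K_{j+1}}$ satisfy $\omega_i\ge m(K_j)^{-1/2}\ge m(N)^{-1/2}$. For these positions, Fact 2(b) gives

$$\ell_i(y,t)\le4m(N)^{-1/2}\le4N^{-2}.$$

Also $K_{j+1}^{-3}(1+|y_1|)\le2N^{-2}$ and $|s|\le N^{-4}$. Hence $x$ violates the fixed finite system

$$\alpha^Ty\le\beta,\qquad t=\theta,\qquad s=0$$

by $O(N^{-2})$. The distance to the solution set of a consistent finite linear system is at most a constant times the largest violation (Hoffman 1952). Thus $d(x)=O(N^{-2})$, which is less than $1/N$ for large $N$. □

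We can now prove the main result.

THEOREM 2. *Let $\mathcal F$ be an undominated family of moduli, and let $C_M$ be a class that is not quasianalytic. Consider the problems with $n=4$, $U=[0,1]$, data in $C_M$ and $\|a(u)\|=1$ that have an optimal solution and satisfy Condition A($m$) for some $m\in\mathcal F$. For every method and every $p>0$:*

*(a) there is such a problem, whose feasible region is a bounded polygon, on which $x^k$ converges to an optimal solution with probability less than $p$;*

*(b) there is such a problem, whose feasible region is an unbounded polyhedron, on which $\limsup c^Tx^k=v^*$ with probability less than $p$.*

*Proof.* We use Case 1 for (a) and Case 2 for (b). Suppose that the method is successful with probability at least $p$ on every problem of the stated kind.

Let $H(D,K)$ be the event that $\varphi(x^k)\in D$ for some $k\ge K$. A *task* is a quadruple $(\sigma,Q,D,K)$, where $Q$ is a floor, $\sigma$ is admissible for $Q$, $D$ is an open ball containing a target of $Q$, and $K$ is a positive integer. Its *value* is the supremum of the probabilities with which $H(D,K)$ can be secured by a word that extends $\sigma$ and is admissible for $Q$.

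Let $V\in[0,1]$ be the infimum of the values of all tasks. We show that every task has value at least $V+p$, which is a contradiction.

Fix a task and an integer $L\ge1$. Take $Q'$ and $D_1,\dots,D_L$ from Lemma 3, and let $i(j)$ run cyclically through $1,\dots,L$. For each word $\sigma'$ admissible for $Q'$, the quadruple $(\sigma',Q',D_{i(j)},j)$ is a task. Hence $\sigma'$ has an extension $R_j(\sigma')$, admissible for $Q'$, that secures $H(D_{i(j)},j)$ with probability $V-1/L$. Apply Lemma 4 to $\sigma$, $Q'$ and these maps, and let $\xi$ be the resulting schedule.

Let $E$ be the event of success. Every $P(\xi,\theta)$ is a problem of the stated kind, so

$$\Pr\nolimits_\xi(E)\ge p. \tag{7}$$

Let $A_i$ be the event that $\varphi(x^k)\in D_i$ infinitely often. The events $H(D_i,j)$ decrease to $A_i$ as $j\to\infty$. By Lemma 4(a), infinitely many of them have probability at least $V-1/L$. Thus

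$$\Pr\nolimits_\xi(A_i)\ge V-1/L\qquad(i=1,\dots,L). \tag{8}$$

By Lemma 3(b), the events $E\cap A_i$ are disjoint. One of them has probability at most $1/L$. For this $i$, (7) and (8) give

$$\Pr\nolimits_\xi(E\cup A_i)\ge V+p-2/L.$$

Both $E$ and $A_i$ imply $H(D,K)$. By Lemma 2, a long initial word of $\xi$ secures $H(D,K)$ with probability $V+p-3/L$. This word extends $\sigma$ and is admissible for $Q'$, hence for $Q$. Letting $L\to\infty$ completes the proof. □

The same problems give a negative result for smooth convex simple bilevel optimization.

COROLLARY 1. *Consider maximizing $c^Tx$ over the minimizers of a convex function $\Psi:R^4\to R$ with a $1$-Lipschitz gradient. For every randomized method that uses exact values and gradients of $\Psi$, and every $p>0$, there is such a function, with a nonempty compact set of minimizers, on which the iterates converge to a solution with probability less than $p$.*

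*Proof.* Let $\Psi(x)=\min_z\{G(z)+\|z-x\|^2/2\}$, where $G$ comes from $P(\xi,\theta)$. When that problem is feasible, the minimizers of $\Psi$ form its feasible region. The value and gradient at $x$ are determined by the minimizer $\hat x=(\hat y,\hat t,\hat s)$ and by $G(\hat x)$. Only Lemma 2 has to be checked for this oracle.

Let $\xi$ be complete and $\theta$ irrational. At a point with $t$-coordinate $\theta$, every $\ell_i$ that involves $t$ is negative. By (3) and $G\ge|s|$, no constraint with a nonzero $t$-coefficient attains the maximum there. So every subgradient of $G$ at that point has $t$-component zero.

Since $x-\hat x\in\partial G(\hat x)$, it follows that $t\ne\theta$ implies $\hat t\ne\theta$. Then (4) holds near $\hat x$ for some $\nu$, and the answer is the one obtained from $J_0,\dots,J_\nu$ alone, for every schedule with the same first $\nu$ labels. Thus, until a point with $t=\theta$ is submitted, each query has countably many possible answers, and each answer depends on finitely many labels. The proof of Lemma 2 now applies. □

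## 5. Characterizations

Call a problem *standard* if $n=4$, $U=[0,1]$, the data are smooth, $\|a(u)\|=1$ and $S^*\ne\emptyset$. Call a class of problems *weakly solvable* if there are a method and a number $p>0$ for which at least one of the following holds.

(W1) On every standard problem of the class with bounded $S$, the iterates converge to an optimal solution with probability at least $p$.

(W2) On every standard problem of the class, $\limsup c^Tx^k=v^*$ with probability at least $p$.

For classes defined by error bounds, this modest requirement already implies that the projection method suffices.

THEOREM 3. *Let $\mathcal F$ be a family of moduli. Let $\mathcal P$ be the class of feasible problems, in all dimensions, that satisfy Condition A($m$) for some $m\in\mathcal F$. The following are equivalent.*

*(a) $\mathcal F$ is dominated.*

*(b) With one choice of $\{\lambda_k\}$ and $\{\epsilon_k\}$, the projection method solves completely every problem in $\mathcal P$.*

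*(c) $\mathcal P$ is weakly solvable.*

*Proof.* If $m^*$ dominates $\mathcal F$, then every problem in $\mathcal P$ satisfies Condition A($m^*$). So (a) implies (b) by Theorem 1. The projection method can be run with the oracle of Section 2, so (b) implies (c). Theorem 2, applied with a Gevrey class, shows that (c) implies (a). □

Next we consider classes defined by the smoothness of the data.

THEOREM 4. *Let $M$ be strongly log-convex. Let $\mathcal P$ be the class of feasible problems whose index set is a cube and whose data belong to $C_M$. The following are equivalent.*

*(a) $\sum_kM_k/M_{k+1}=\infty$.*

*(b) With $\lambda_k=1/k$ and $\epsilon_k=1/k^2$, the projection method solves completely every problem in $\mathcal P$.*

*(c) $\mathcal P$ is weakly solvable.*

*Proof.* Assume (a). Rolin, Speissegger and Wilkie (2003) proved that the real field, expanded by the functions of a strongly log-convex quasianalytic class restricted to cubes, is o-minimal and polynomially bounded. The latter means that every definable function of one variable is eventually bounded by a power.

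The functions $r$ and $d$ are definable from $a$ and $b$. So is the function $\rho$ in (1), taken for real $N\ge1$. Since $\rho>0$, polynomial boundedness of $1/\rho$ gives $\rho(N)>N^{-\kappa}$ for some $\kappa\ge4$ and all large $N$. Thus Condition A($m$) holds with $m(N)=N^\kappa$. The stated parameters satisfy Condition B($m$) for every $\kappa$, and Theorem 1 gives (b).

Clearly (b) implies (c). Theorem 2, applied to the family of all moduli, shows that (c) implies (a). □

For example, let $M_k=k!\prod_{j=1}^k(\ln(j+2))^\gamma$ with $\gamma\ge0$. If $\gamma\le1$, harmonic steps solve every feasible problem of the class. If $\gamma>1$, no method does.

Finally, we show that four variables are needed in Theorem 2.

THEOREM 5. *Consider the problems in $R^n$ with compact index set, continuous data, $\|a(u)\|=1$ and $S^*\ne\emptyset$. There is a deterministic method whose iterates converge to an optimal solution on all of them if and only if $n\le3$.*

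*Proof.* For $n\ge4$, add free variables to the problems of Theorem 2.

Let $n\le3$. The method submits, in an interleaved order, a dense sequence of $R^n$ and a dense sequence of each hyperplane $a(\hat u)^Tx=b(\hat u)$ returned by the oracle. After $k$ queries, let $O_k$ be the intersection of the returned half-spaces and $I_k$ the convex hull of the submitted points found to be feasible. If $x\notin S$, a query at distance less than $r(x)/2$ from $x$ returns a constraint violated by $x$. Hence $\bigcap_kO_k=S$.

First we show that $\bigcup_kI_k$ is dense in $S$ when $\dim S\ge2$. This is clear if $S$ has interior points. Otherwise $n=3$ and $S$ spans a plane $\Pi$, with unit normal $e$. Let $S$ contain the disc in $\Pi$ with center $z$ and radius $2\delta$. For a constraint, write $a(u)=a'+\alpha e$ with $a'\perp e$. Its slack $\zeta=b(u)-a(u)^Tz$ satisfies $\zeta\ge2\delta\|a'\|$. At a point $z+f+te$ with $f\perp e$, $\|f\|<\delta$ and $t>0$, its violation is

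$$a'^Tf+\alpha t-\zeta\le\alpha t-\zeta/2. \tag{9}$$

These points are infeasible. Letting $t\to0$ and using compactness, we find a constraint with $a(u)=e$ and $\zeta=0$. Its violation is $t$, and by (9) every different constraint is violated less. Thus the oracle returns $\Pi$ on an open set of queries. The method then searches $\Pi$, and the claim follows.

The iterate is defined by two rules.

*Rule 1: $\dim I_k\ge2$.* Let $j_k$ be the largest $j\le k$ with

$$\operatorname{dist}(jc,I_k)^2-\operatorname{dist}(jc,O_k)^2\le1/j,$$

or $1$ if there is none. Output $x^k=P_{I_k}(j_kc)$.

If $\dim S\ge2$, this rule eventually applies. For fixed $j$ both distances tend to $\operatorname{dist}(jc,S)$, so $j_k\to\infty$. Since $I_k\subseteq S\subseteq O_k$, we have $\|x^k-P_S(j_kc)\|^2\le1/j_k$ for large $k$. The point $P_S(jc)$ minimizes $\|x\|^2-2jc^Tx$ on $S$. If $x^*$ is the optimal solution of least norm, then

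$$\|P_S(jc)\|\le\|x^*\|,\qquad c^TP_S(jc)\ge v^*-\|x^*\|^2/(2j).$$

Hence $x^k\to x^*$.

*Rule 2: $\dim I_k\le1$.* Let $f^k=P_{O_k}(0)$. Let $q^k$ be the maximizer of $c^Tx$ on $O_k$ of least norm, or $0$ if there is no maximizer. Let $B_k$ be the part of $O_k$ within distance $\lceil\|f^k\|\rceil+1$ of the origin. Let $\delta_k$ be the least $\delta$ such that $B_k$ lies within distance $\delta$ of a line, and let $o_k$ be the oscillation of $c^Tx$ on $B_k$. Output $f^k$ if $o_k\le\sqrt{\delta_k}$, and $q^k$ otherwise.

If $\dim S\le1$, this rule always applies. We have $f^k\to P_S(0)$. If $S^*=\{x^*\}$, the convex sets $O_k\cap\{c^Tx\ge v^*\}$ decrease to $\{x^*\}$. They eventually miss any given sphere about $x^*$, so $q^k\to x^*$. This settles the case in which $S$ is a point.

Let $\dim S=1$. The radius in the definition of $B_k$ is eventually constant. From then on $B_k$ decreases to a nondegenerate segment of $S$, so $\delta_k\to0$.

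If $c$ is not orthogonal to this segment, then $S^*$ is a point and $o_k$ is bounded away from zero. The output is eventually $q^k$.

If $c$ is orthogonal to it, then $S^*=S$. Along a line passing within $\delta_k$ of both ends of the segment, $c^Tx$ has slope $O(\delta_k)$. Hence $o_k=O(\delta_k)$, and the output is eventually $f^k$. In both cases the iterates converge to an optimal solution. □

We close with two remarks on Theorem 2.

First, "less than $p$" cannot be replaced by "zero". Every nonempty convex set $S^*$ meets some rational affine subspace $A$ in exactly one point: fix suitable $\dim S^*$ coordinates at suitable rational values. As in Rule 2, the maximizers of $c^Tx$ on $O_k\cap A$ converge to that point. A method that draws $A$ at random, giving each rational subspace positive probability, therefore succeeds with positive probability on every solvable continuous problem. Theorem 2 says that such a probability has no uniform lower bound.

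Second, no single distribution of problems is hard for all methods. Suppose that a feasible problem is drawn at random, so that the numbers $\rho(N)$ in (1) are positive random variables. Choose a modulus with $\Pr(\rho(N)\le1/m(N))\le2^{-N}$. By the Borel–Cantelli lemma, Condition A($m$) holds almost surely, and Theorem 1 applies. This is why the schedules in Section 4 have to depend on the method.
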